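# Neutral drift slows local Monte Carlo module inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We obtain lower bounds on the time needed to infer modules with local Monte Carlo moves that start from a random partition and obey detailed balance at the posterior temperature β = 1. Suppose that a fixed number of blocks is fitted to a sparse blockmodel network with $N$ nodes and equal expected degrees. Then $\Omega(N^2/\ln N)$ single-node moves pass before the partition compresses the data or correlates with the planted one, however strong the structure and whatever the proposal. For the degree-corrected entropy, on *every* network with bounded degrees and mean degree at least one, an extensive drop in entropy takes $\Omega(N^{4/3}/\ln N)$ moves, and $\Omega(N^{2-2/g}/\ln N)$ if no cycle is shorter than $g$. With two blocks, the standard random-order algorithm attains these exponents whenever the shortest cycles have length $g$ and are extensive in number. The same two-block algorithm needs only $O(N\ln N)$ moves for such a drop at any fixed β > 1, and exponentially many at any fixed β < 1.

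---

Fitting a stochastic blockmodel [1,2] to a large network requires both a criterion and a way of optimizing it. Peixoto [3] supplied a description length for the first, and a Markov chain with informed single-node proposals for the second. For a known number of blocks, the cost on a sparse network is $O(\tau N)$, where $\tau$ is the mixing time in sweeps. The method is therefore nearly linear if $\tau$ grows slowly with $N$, and one may hope to arrange this by improving the proposals. Here we show that, for a fixed number of blocks and a random start, this cannot be done. On sparse blockmodel networks with equal expected degrees, $\tau=\Omega(N/\ln N)$ throughout the detectable range of Ref. [3], even if the proposal is told the planted partition. Other methods find a correlated partition in nearly linear time when the signal is strong [4], so the obstacle belongs to the sampler.

Earlier rigorous work treats different situations. Polynomial upper bounds are known from a start already correlated with the truth, at logarithmic degree [5], and for dynamics with a coupling fixed in advance [6]. Slow mixing is known for modularity-based chains started in a decoy region [7]. Long-lived states after a random start were observed numerically in Ref. [8].

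The mechanism studied here has two precedents. The free energy of the uninformative phase does not depend on the fitted block structure, which stalls parameter learning in belief propagation [9,10]. In mixture models, cluster sizes under a reversible sampler diffuse on a time scale $N^2$, as proved in Ref. [11] for the case without data. We show that a similar diffusion persists in the presence of arbitrarily strong block structure, and bound its duration using the cycles of the network. Complete proofs are in the Supplemental Material.

*The model —* Consider a simple graph with $N$ nodes, $E$ edges, mean degree $\langle k\rangle$ and degrees $k_i\le\Delta$. A partition $b$ into $B\ge2$ labeled blocks has sizes $n_r$ and edge counts $e_{rs}$, doubled on the diagonal. Put $w_r=n_r/N$, $m_{rs}=e_{rs}/2E$ and $m_r=\sum_sm_{rs}$. Relative to a single block, the traditional and degree-corrected entropies of Ref. [3] are lowered by the *gains*

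$$\Gamma_t=E\sum_{rs}m_{rs}\ln\frac{m_{rs}}{w_rw_s},\qquad \Gamma_c=E\sum_{rs}m_{rs}\ln\frac{m_{rs}}{m_rm_s}, \tag{1}$$

with $\Gamma_t\ge\Gamma_c\ge0$. The relative description length obeys $\Sigma_b\ge N\ln B-\Gamma_{t/c}$, so compression requires an extensive gain.

We measure correlation with a fixed reference partition $b^*$ by

$$\mathcal O(b)=\max_{r,u}\frac1N\Big|\sum_{i:\,b_i^*=u}\big(\delta_{b_i,r}-1/B\big)\Big|.$$

For fixed numbers of blocks, the normalized mutual information tends to zero with $\mathcal O$.

We call a weight $\varpi(b)$ *admissible for* $\Gamma$ if, for some $a\ge0$ and all $b$,

$$N^{-a}\le\varpi(b)\le N^{a}\,e^{\Gamma(b)}\prod_i(Bw_{b_i}). \tag{2}$$

The product is at least one, so the weight $e^{\beta\Gamma}$ of Ref. [3] is admissible for $0\le\beta\le1$. Eq. 2 also leaves room for a Dirichlet prior on the block sizes, and for the polynomial factors produced by integrating over the block matrix instead of maximizing.

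A *local chain* starts from uniformly random labels and applies a sequence of transition matrices, each of which

1. obeys detailed balance with respect to $\varpi$,
2. changes at most $L$ labels, and
3. stays put with probability at least $\eta>0$ whenever $|B^2m_{rs}-1|\le1/2$ for all $r,s$.

The matrices may depend on the network and on $b^*$. If they are all equal, the third condition is harmless, since inserting idle steps with probability 1/2 only halves the speed.

The Metropolis–Hastings chain of Ref. [3] proposes label $r$ with probability $(e_{ur}+1)/(e_u+B)$, where $u$ is the label of a random neighbor and $e_u=\sum_se_{us}$. For isolated nodes we take a uniform proposal. This chain is local, with $L=1$ and $\eta=1/3B$, for any fixed or independently drawn order of the nodes. A *sweep* is $N$ steps.

*Neutral drift —* The following picture motivates the results. Take two balanced blocks, and let $(1+x)/2$ be the fraction of internal edges. On a tree, the edges of a random partition are internal independently of each other. A given $x$ thus has probability about $e^{-EJ(x)}$, where $J$ is the binomial rate function. But its gain is exactly $EJ(x)$. At β = 1 the two factors cancel, and $x$ moves as an unbiased random walk with steps of order $1/N$. The planted structure has no influence until $x$ reaches a finite value, which takes about $N^2$ steps.

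Cycles spoil the cancellation. If $\mathcal N_\ell$ is the number of cycles of length $\ell$, they contribute about $\sum_\ell\mathcal N_\ell x^\ell$ to the log-weight. This suggests defining

$$\rho=\min_{\ell}\,\mathcal N_\ell^{-1/\ell},\qquad \tau^*=N\rho^2, \tag{3}$$

with $\rho=1$ for a forest.

*A bound for every network —* For about $\tau^*$ sweeps, the gain grows at most linearly with the number of sweeps, up to a logarithm.

**Theorem 1.** *Let $\langle k\rangle\ge1$, let $\varpi$ be admissible for $\Gamma_c$, and put $K=C(a+B^2)B^6\Delta^4/\eta$, with $C$ a large absolute constant. Let $1\le t\le\tau^*/(K\ln N)$. With probability $1-O(1/N)$, every partition visited by a local chain in its first $tN/L^2$ steps satisfies*

$$\Gamma_c\le Kt\ln N,\qquad \mathcal O^2\le Kt\ln N/N. \tag{4}$$

Since $\mathcal N_\ell\le N\Delta^\ell$, a network with no cycle shorter than $g$ has $\tau^*\ge N^{1-2/g}/\Delta^2$. For fixed $B,\Delta,a,\eta,L$, an extensive gain therefore takes $\Omega(N^{1-2/g}/\ln N)$ sweeps. In particular, it always takes $\Omega(N^{1/3}/\ln N)$ sweeps.

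*Planted structures —* Suppose that edges occur independently, with probabilities $p_{ij}\le\kappa/N$ for a fixed $\kappa\ge1$. The mean of $\mathcal N_\ell$ is at most $\kappa^\ell$. With high probability we then have $\mathcal N_\ell\le(2\kappa)^\ell\ln N$ for all $\ell$, so that $\tau^*\ge N/\ln N$, and also $\Delta\le\ln N$. If $\langle k\rangle\ge1$, Theorem 1 gives a bound of $N^{2-o(1)}$ steps for the degree-corrected chain of Ref. [3], for any $B=N^{o(1)}$.

With equal expected degrees we obtain a sharper bound, which covers both entropies.

**Theorem 2.** *Fix $B,\kappa,a,\eta$ and $k>0$. Let the edges be independent, with $p_{ij}\le\kappa/N$ and expected degrees $\bar k_i$ such that $\sum_i(\bar k_i-k)^2\le\kappa\ln N$. Let $\varpi$ be admissible for $\Gamma_t$ or $\Gamma_c$. For every $\delta>0$ there is $c>0$ such that, with probability tending to one, every partition visited by a local chain in its first $cN^2/(L^2\ln N)$ steps has $\Gamma_t\le\delta N$ and $\mathcal O\le\delta$.*

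The hypothesis holds with high probability, given the planted labels, for any fixed sparse blockmodel whose blocks have the same mean degree.

Both theorems bound the mixing time at β = 1. Suppose that some partition into $B$ blocks has $\Sigma_b\le-2\delta N$. Its weight is at least $B^Ne^{2\delta N}$, so the partitions with $\Gamma\le\delta N$ have total equilibrium probability at most $e^{-\delta N}$. The chain is far from equilibrium until it leaves them, even if we ignore permutations of the labels. The planted partition has this property, for some $\delta>0$, whenever it strictly satisfies the detectability bound in Eq. 7 of Ref. [3]. In the setting of Theorem 2 we then have

$$\tau=\Omega(N/\ln N). \tag{5}$$

*Sharpness —* For two blocks we can also bound the time from above, and show that β = 1 is a critical point.

**Theorem 3.** *Let $B=2$, $\langle k\rangle\ge1$ and $\varpi=e^{\beta\Gamma_c}$. Run the chain of Ref. [3] from random labels, choosing a uniformly random node at each step. Each statement below holds with probability tending to one.*

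*(a) If β = 1 and $\ln N\le D\le c\tau^*/\Delta^8$, then $\Gamma_c$ reaches $D$ within $C\Delta^2D\ln N$ sweeps. Here $c,C>0$ are absolute constants.*

*In the remaining statements $\Delta,\beta,g$ and $\gamma>0$ are fixed, $\delta>0$ is fixed and sufficiently small, and $c,C$ depend on these.*

*(b) If β = 1, no cycle is shorter than $g$, and $\mathcal N_g\ge\gamma N$, then $\Gamma_c$ reaches $\delta N$ within $CN^{1-2/g}\ln N$ sweeps.*

*(c) If β > 1, then $\Gamma_c$ reaches $\delta N$ within $C\ln N$ sweeps.*

*(d) If 0 < β < 1, then $\Gamma_c$ stays below $\delta N$ for $e^{cN}$ sweeps.*

Together with Theorem 1, part (a) says that gaining $D$ nats takes $D$ sweeps, up to powers of $\Delta\ln N$. In this range no single-node proposal beats the original one by more than such factors. On sparse blockmodel networks the range extends to $D=N/\mathrm{polylog}\,N$. Part (b) shows that each exponent $1-2/g$ is optimal. The exponent 1/3 is exact for every bounded-degree network with a positive density of triangles.

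These upper bounds concern the entropy. We do not prove that the chain goes on to find the planted partition. The lower bounds do not cover the final quench or the block-level moves of Ref. [3], nor values of $B$ near $\sqrt N$.

In summary, at the posterior temperature the gain of a weakly structured partition is offset by its rarity, and local reversible dynamics must cross the resulting plateau by diffusion. In the settings of Theorems 1 and 2, with $B$ and the degree parameters fixed, better proposals cannot give a nearly linear running time. One must give up the random start, the temperature, the locality of the moves or detailed balance.

---

# Supplemental Material

## I. DIFFUSIVE BOUND

Write $\pi(b)=B^{-N}\varpi(b)$. We do not normalize this measure, and we take inner products and norms of functions in $\ell^2(\pi)$. Define

$$[b]=\max\Big\{\max_{rs}|B^2m_{rs}-1|,\ \max_r|Bw_r-1|,\ \mathcal O(b)\Big\},\qquad \Omega_\epsilon=\{b:[b]\le\epsilon\}.$$

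The *type* of a partition is the collection $(e_{rs},n_r)$. There are at most $N^{3B^2}$ types, even if the network is allowed to vary. On $\Omega_\epsilon$ with $\epsilon\le1/8$, both $m_{rs}/m_rm_s$ and $m_{rs}/w_rw_s$ lie within $4\epsilon$ of one.

The first lemma is a Carne–Varopoulos bound [12]. We prove it by Davies' method [13], which allows the transition matrix to change from step to step.

**Lemma 1.** *Let $\epsilon\le1/2$ and $d\ge L$. Suppose that changing at most $d$ labels alters $[b]$ by at most $\epsilon/4$. Then a local chain $b^0,b^1,\dots$ with $\varpi\ge N^{-a}$ satisfies*

$$P\Big(\max_{j\le T}[b^j]>\frac\epsilon2\Big)\le P\Big([b^0]>\frac\epsilon4\Big)+T\sqrt{N^a\pi(\Omega_\epsilon)}\,\exp\Big(-\frac{\eta d^2}{8L^2T}\Big). \tag{S1}$$

*Proof.* Let $U=\Omega_{\epsilon/4}$ and $V=\Omega_\epsilon\setminus\Omega_{\epsilon/2}$. A chain that starts in $U$ lands in $V$ when it first leaves $\Omega_{\epsilon/2}$. Let $\phi(b)$ be the Hamming distance from $b$ to $U$, divided by $L$. It changes by at most one per step and exceeds $d/L$ on $V$. We may therefore assume $LT>d$.

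Let $Q$ be one of the transition matrices, restricted to $\Omega_\epsilon$. It is self-adjoint and substochastic, with diagonal at least $\eta$, so its spectrum lies in $[2\eta-1,1]$. Hence $1-Q^2\succeq\eta(1-Q)^2$.

For $0\le\theta\le1$, write $e^{-\theta\phi}Qe^{\theta\phi}=Q+Q'+Q''$, where

$$Q'(b,b')=Q(b,b')\sinh z,\qquad Q''(b,b')=Q(b,b')(\cosh z-1),$$

and $z=\theta(\phi(b')-\phi(b))$. Then $Q'$ is antisymmetric, $\|Q'\|\le\sinh\theta$ and $\|Q''\|\le\cosh\theta-1$.

Take a real unit vector $f$ and put $v=\|(1-Q)f\|$. Since $\langle f,Q'f\rangle=0$,

$$\|(Q+Q')f\|^2\le1-\eta v^2+2v\sinh\theta+\sinh^2\theta\le1+2\sinh^2\theta/\eta.$$

It follows that $\|e^{-\theta\phi}Qe^{\theta\phi}\|\le\cosh\theta+\sinh^2\theta/\eta\le e^{2\theta^2/\eta}$.

Let $h=1_U/\varpi$, so that $\|h\|^2\le N^a$ and $e^{\theta\phi}h=h$. The probability of starting in $U$, remaining in $\Omega_\epsilon$, and being in $V$ at step $j\le T$ is

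$$\langle h,Q_1\cdots Q_j1_V\rangle\le\|h\|\,e^{2T\theta^2/\eta}\,\|e^{-\theta\phi}1_V\|\le\sqrt{N^a\pi(\Omega_\epsilon)}\;e^{2T\theta^2/\eta-\theta d/L}.$$

Choose $\theta=\eta d/4LT$ and sum over $j$. ∎

## II. ARBITRARY NETWORKS

The next lemma makes precise the cancellation between gain and rarity.

**Lemma 2.** *If $\epsilon\le1/(32B\Delta)$, then for every type occurring in $\Omega_\epsilon$,*

$$\sum_{b\text{ of this type}}e^{\Gamma_c(b)}\prod_iw_{b_i}\le\exp\Big(\sum_\ell\mathcal N_\ell(8\epsilon)^\ell\Big). \tag{S2}$$

*Proof.* Put $A_{rs}=m_{rs}/m_rm_s-1$ and $\alpha=4\epsilon$. Then $|A_{rs}|\le\alpha$ and $\sum_sA_{rs}m_s=0$. For partitions of this type, $e^{\Gamma_c}=\prod_{ij}(1+A_{b_ib_j})$, with the product taken over edges.

We first account for the difference $v_r=m_r-w_r$, whose Euclidean norm we write $|v|$. Let $\lambda_i=(k_i-\langle k\rangle)/\Delta$, and define probability vectors $p_i(r)\propto w_re^{\lambda_iv_r}$. For partitions of this type,

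$$\sum_i\lambda_iv_{b_i}=2E|v|^2/\Delta.$$

We also have $\sum_i\lambda_i=0$ and $\sum_i\lambda_i^2\le2E/\Delta$. Hoeffding's lemma then gives $\sum_i\ln\sum_rw_re^{\lambda_iv_r}\le E|v|^2/\Delta$. Therefore

$$\prod_iw_{b_i}\le e^{-E|v|^2/\Delta}\prod_ip_i(b_i). \tag{S3}$$

The derivative of $p_i$ with respect to $\lambda_i$ has $\ell^1$ norm at most $|v|$, and $|\lambda_i|\le1$. Thus

$$\sum_r|p_i(r)-m_r|\le\zeta:=2\sqrt B\,|v|.$$

Insert Eq. S3 in the left side of Eq. S2 and extend the sum to all $b$. Expand the product over edges, and split each edge set into connected components. The sum is then at most

$$\exp\Big(-\frac{E|v|^2}\Delta+\sum_H|z_H|\Big),\qquad z_H=\mathbb E\prod_{ij\in H}A_{b_ib_j}. \tag{S4}$$

Here $H$ runs over nonempty connected edge sets, and the labels are independent with laws $p_i$.

In a graph of maximum degree $q$, at most $(eq)^{n-1}$ connected sets of $n$ vertices contain a given vertex [14]. Apply this to the line graph, with $q=2\Delta$. Since $2e\Delta\alpha<1/2$, the sum of $\alpha^{|H|}$ over the sets $H$ containing a given edge is at most $2\alpha$.

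*Trees.* A tree has at least two leaves. Averaging first over their labels, and using $\sum_sA_{rs}m_s=0$, gives $|z_H|\le\zeta^2\alpha^{|H|}$. This includes the case of a single edge. The trees therefore contribute at most $2E\alpha\zeta^2\le E|v|^2/\Delta$, which is canceled by the first term in Eq. S4.

*Other sets.* Any other $H$ contains a cycle, and $|z_H|\le\alpha^{|H|}$. Fix a cycle of length $\ell$. Removing its edges from $H$ leaves vertex-disjoint connected edge sets, each touching the cycle. Assign each of them to one of its nodes on the cycle. The sets $H$ containing this cycle thus contribute at most $\alpha^\ell(1+2\Delta\alpha)^\ell\le(2\alpha)^\ell$. Summing over cycles proves Eq. S2. ∎

*Proof of Theorem 1.* By the definition of $\rho$,

$$\sum_\ell\mathcal N_\ell z^\ell\le\sum_{\ell\ge3}(z/\rho)^\ell\le1/4\qquad\text{for }0\le z\le\rho/2. \tag{S5}$$

Changing one label alters each quantity in the definition of $[b]$ by at most $\Lambda=2B^2\Delta/N$. Choose

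$$T=\lfloor tN/L^2\rfloor,\qquad d^2=\frac{8(a+2B^2+3)}\eta\,tN\ln N,\qquad \epsilon=4\Lambda d.$$

We have $T\le N^2$, and $d\ge L$ unless $T=0$. For large $C$, the hypothesis on $t$ gives $\epsilon\le\rho/(32B\Delta)$.

Eqs. 2, S2 and S5 now give $\pi(\Omega_\epsilon)\le2N^{a+3B^2}$. The last term of Eq. S1 is therefore $O(1/N)$.

Next, $[b^0]$ is the largest absolute value among at most $3N^2$ quantities of mean zero. By McDiarmid's inequality, each exceeds $\epsilon/4$ with probability at most $2e^{-2d^2/N}\le2N^{-4}$. So the first term is also $O(1/N)$.

Finally, on $\Omega_\epsilon$ we have $\mathcal O\le\epsilon$ and

$$\Gamma_c\le E\sum_{rs}m_{rs}\ln(B^2m_{rs})\le E\epsilon^2.$$

These inequalities imply Eq. 4. ∎

## III. PLANTED NETWORKS

*Proof of Theorem 2.* A weight admissible for $\Gamma_c$ is also admissible for $\Gamma_t$, so we consider only the latter. Fix $\epsilon\le1/(640\kappa)$.

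We first bound the mean of $\pi(\Omega_\epsilon)$ over networks. Fix a type compatible with $\Omega_\epsilon$, and now put $A_{rs}=m_{rs}/w_rw_s-1$. Then $|A_{rs}|\le4\epsilon$ and $w^TAw=0$. This type contributes at most $N^aY$ to $\pi(\Omega_\epsilon)$, where

$$Y=\sum_{b\text{ with sizes }n_r}\ \prod_iw_{b_i}\prod_{\text{edges }ij}(1+A_{b_ib_j}).$$

The mean of the last product is at most $\exp\sum_{i<j}p_{ij}A_{b_ib_j}$.

Let $\xi_i$ be the vector with entries $\delta_{b_i,r}-w_r$. The constraint on the sizes says that $\sum_i\xi_i=0$. The exponent therefore equals $X_1+X_2$, with

$$X_1=\sum_i(\bar k_i-k)\,\xi_i^TAw,\qquad X_2=\sum_{i<j}p_{ij}\,\xi_i^TA\xi_j.$$

We now drop the constraint, so that the labels are independent with law $w$. By Cauchy–Schwarz,

$$(\mathbb EY)^2\le\mathbb Ee^{2X_1}\,\mathbb Ee^{2X_2}.$$

Hoeffding's lemma gives $\mathbb Ee^{2X_1}\le N^{2\kappa}$.

For the other factor, let $h_{ij}=2p_{ij}\xi_i^TA\xi_j$, so that $|h_{ij}|\le32\kappa\epsilon/N\le1/(20N)$. Using $e^h\le(1+h)e^{h^2}$, we get

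$$\mathbb Ee^{2X_2}\le2\,\mathbb E\prod_{i<j}(1+h_{ij}).$$

In the expansion of this product, every edge set with a leaf has mean zero. A leafless set of $n$ edges covers $q\le n$ nodes. For each $q$, the number of such sets is at most

$$(eN/q)^q\,(eq^2/2n)^n\le e^{2n}N^n.$$

The expectation of the product is thus at most $1+\sum_nn(e^2/20)^n=O(1)$.

Summing over types and applying Markov's inequality, we find that with high probability

$$\pi(\Omega_\epsilon)\le N^{a+3B^2+\kappa+1}. \tag{S6}$$

It remains to choose $d$ in Lemma 1. With high probability $kN/3\le E\le kN$ and $\Delta\le\ln N$. McDiarmid's inequality then gives $[b^0]\to0$ in probability, as in Sec. II.

Put $\epsilon'=\epsilon k/(12B^2)$. By the Chernoff bound, a given set of at most $\nu N$ nodes meets more than $\epsilon'N$ edges with probability at most $(e\kappa\nu/\epsilon')^{\epsilon'N}$. For a sufficiently small constant $\nu\le\epsilon/4B$, this is $o(2^{-N})$. With high probability no such set exists, and we may take $d=\nu N$.

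Let $T=\lfloor cN^2/(L^2\ln N)\rfloor$. If $T\ge1$, then $L\le d$ for large $N$. By Eq. S6, the right side of Eq. S1 tends to zero when $c$ is small. On $\Omega_\epsilon$ we have $\Gamma_t\le4\epsilon E$ and $\mathcal O\le\epsilon$. Taking $\epsilon$ small in terms of $\delta$ completes the proof. ∎

## IV. TWO BLOCKS

We prove Theorem 3 by comparing $\pi$ with a one-parameter mixture of high-temperature measures, in the spirit of Ref. [15]. This reduces the escape problem to one dimension. In Secs. A–C, the constants $c,C$ depend only on β.

### A. A covariance inequality

For $\sigma\in\{\pm1\}^N$, let $\sigma^i$ be $\sigma$ with spin $i$ flipped. Write $\nabla_if=f(\sigma^i)-f(\sigma)$ and

$$\mathcal D_\mu(f)=\sum_\sigma\mu(\sigma)\sum_i(\nabla_if)^2.$$

The following argument is standard; see Ref. [16].

**Lemma 3.** *Let $\mu\propto e^H$ be a probability measure with $\sum_{i\ne j}\max|\nabla_i\nabla_jH|\le2$ for every $j$. Suppose that $|\nabla_iY|\le\Lambda$ for all $i$. Then, for all $f$ and real $z$,*

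$$|\mathrm{Cov}_\mu(f^2,Y)|\le2\Lambda\sqrt{N\mu(f^2)\mathcal D_\mu(f)},\qquad \mu\big(e^{z(Y-\mu(Y))}\big)\le e^{N\Lambda^2z^2/2}.$$

*Proof.* Let $\mathcal G$ generate the heat-bath dynamics in which each node is updated at unit rate, and let $r_i\le1$ be its flip rates. Flipping spin $j$ changes the conditional law of spin $i$ by at most $\max|\nabla_i\nabla_jH|/4$ in total variation. These influences sum over $i$ to at most 1/2. By path coupling [17], expected Hamming distances contract at rate at least 1/2.

Hence $G=\int_0^\infty(e^{t\mathcal G}Y-\mu(Y))\,dt$ satisfies $|\nabla_iG|\le2\Lambda$ and $-\mathcal GG=Y-\mu(Y)$. Consequently,

$$|\mathrm{Cov}_\mu(f^2,Y)|=\tfrac12\Big|\sum_i\mu(r_i\,\nabla_if^2\,\nabla_iG)\Big|\le\Lambda\sum_i\mu\big(r_i|\nabla_if^2|\big).$$

Cauchy–Schwarz and detailed balance give the first claim.

For $f^2=e^{zY}$, use $|\nabla_if^2|\le|z|\Lambda\,[f^2(\sigma)+f^2(\sigma^i)]/2$. This bounds the derivative of $\ln\mu(e^{z(Y-\mu(Y))})$ by $N\Lambda^2|z|$ in absolute value. Integrating gives the second claim. ∎

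### B. The mixture

Encode the two labels by spins, and put

$$x=\frac1E\sum_{\text{edges }ij}\sigma_i\sigma_j,\qquad y=\frac1{2E}\sum_ik_i\sigma_i.$$

Then $m_{\pm\pm}=(1+x\pm2y)/4$ and $m_{+-}=(1-x)/4$. Near the origin, $\Gamma_c/E$ is analytic and even in $y$, with quadratic part $x^2/2$. We can therefore write

$$\Gamma_c/E=J(x)+R(x,y),\qquad J(x)=\max_\theta(\theta x-\ln\cosh\theta),$$

where $R$ is $y^2$ times an analytic function that vanishes at the origin. The maximum is attained at $\hat\theta=\operatorname{artanh}x$.

Let $\epsilon_0=c_0/\Delta^2$, with $c_0$ a small constant. Multiply $R$ by $\chi(x/\epsilon_0)\chi(y/\epsilon_0)$, where $\chi$ is a fixed smooth even function equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. The result $\tilde R$ obeys $|\tilde R|\le C\epsilon_0y^2$, and its first and second derivatives are bounded by $C\epsilon_0$.

Take any $\epsilon\le\epsilon_0^2$ with $\beta E\epsilon^2\ge50\ln N$, and let

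$$\Omega=\{\sigma:\ |x|\le\epsilon,\ |y|\le\sqrt\epsilon/2\}.$$

For random labels, $x$ and $y$ have mean zero and variances at most $1/E$ and $\Delta/2E$. So the chain starts in $\Omega$ with high probability.

For $|\theta|\le2\epsilon$, define

$$\pi_\theta(\sigma)=2^{-N}\exp\big[\beta E(\theta x-\ln\cosh\theta+\tilde R)\big].$$

Let $M(\theta)$ be its total mass, and let $\mu_\theta=\pi_\theta/M(\theta)$. Since $(\ln\cosh)''\in[1/2,1]$ in this range, on $\Omega$ we have

$$\pi\,e^{-\beta E(\theta-\hat\theta)^2/2}\le\pi_\theta\le\pi\,e^{-\beta E(\theta-\hat\theta)^2/4}. \tag{S7}$$

Let $Z(\theta)=e^{\Phi(\theta)}$ be the total mass when $\tilde R$ is omitted. The high-temperature expansion of the Ising model gives

$$Z(\theta)=\Big(\frac{\cosh\beta\theta}{\cosh^\beta\theta}\Big)^E\sum_{H\text{ even}}(\tanh\beta\theta)^{|H|}, \tag{S8}$$

where the sum runs over edge sets in which all degrees are even.

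A flip of spin $i$ moves $(x,y)$ by $O(k_i/E)$. For $i\neq j$, we have $\nabla_i\nabla_jy=0$ and $|\nabla_i\nabla_jx|=(4/E)1_{i\sim j}$. Hence

$$|\nabla_i\ln\pi_\theta|\le C\epsilon_0\Delta,\qquad |\nabla_i\nabla_j\ln\pi_\theta|\le C\epsilon_0\,(1_{i\sim j}+k_ik_j/E).$$

For small $c_0$, Lemma 3 therefore applies, with or without $\tilde R$.

In both cases $y$ has mean zero by symmetry, and is sub-Gaussian with variance parameter $N(\Delta/E)^2\le2\Delta^2/E$. For small $c_0$, the Ising average of $e^{C\epsilon_0Ey^2}$ is thus at most 2. Using Jensen's inequality for the lower bound, we get

$$Z/2\le M\le2Z. \tag{S9}$$

On the part of $\Omega$ with a given value of $x$, we have $\pi=\pi_{\hat\theta}$. For each of the at most $E+1$ values of $x$, it follows that

$$\pi(\Omega;\,x)\le2Z(\hat\theta),\qquad \pi\big(\Omega;\,x,\ |y|\ge\sqrt\epsilon/4\big)\le4Z(\hat\theta)\,e^{-E\epsilon/64\Delta^2}. \tag{S10}$$

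In each case considered below, $\Phi\le E\epsilon/128\Delta^2$. The part of $\Omega$ with $|y|\ge\sqrt\epsilon/4$ then has weight at most $N^{-10}$, for small $c_0$. If $\epsilon$ and $\Delta$ are fixed, its weight is exponentially small in $N$.

The law of the chain is pointwise at most $\pi$ at the start, and hence at every step. With high probability the chain therefore avoids this part for $N^3$ steps, and for exponentially many if $\epsilon$ and $\Delta$ are fixed. An exit from $\Omega$ during this time has $|x|>\epsilon$ and $y^2\le\epsilon/4$. By Pinsker's inequality, at the exit

$$\Gamma_c\ge E(x-y^2)^2/2\ge E\epsilon^2/4. \tag{S11}$$

### C. Reduction to one dimension

Let the steps occur at the rings of a Poisson clock of rate $N$. On the time scales below, the elapsed time and the number of sweeps agree within a factor of two with high probability. Let $\mathcal E$ be the Dirichlet form of this process with respect to $\pi$.

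In and next to $\Omega$, each label is proposed with probability at least 1/6. A flip from $\Omega$ changes $\Gamma_c$ by at most $C\epsilon_0\Delta$. All flip rates in $\Omega$ are thus at least $c$, and

$$\mathcal E(f)\ge c\sum_{\sigma\in\Omega}\pi(\sigma)\sum_i(\nabla_if)^2. \tag{S12}$$

**Lemma 4.** *Let $W\ge1$ be a nondecreasing function of $|\theta|$. Suppose that a Lipschitz function $\psi$ on $[-2\epsilon,2\epsilon]$ satisfies $|\psi|\le N^2$ and, almost everywhere,*

$$\psi'+\Phi'\psi-\psi^2\ge W.$$

*Put $u=cW(x)/(\Delta^2N)$. Then, for large $N$, $\mathcal E(f)\ge\pi(uf^2)$ for all $f$ supported in $\Omega$.*

*Proof.* For $f\ne0$, let $F(\theta)=\mu_\theta(f^2)^{1/2}$. We have $(F^2)'=\beta\,\mathrm{Cov}_{\mu_\theta}(f^2,Ex)$, so Lemma 3 gives $F'^2\le C\Delta^2N\mathcal D_{\mu_\theta}(f)$.

Neighboring configurations have comparable weights under $\pi_\theta$. Up to a constant, we may therefore restrict the sum in $\mathcal D$ to $\sigma\in\Omega$. Eqs. S7, S9 and S12 then yield

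$$\int ZF'^2\,d\theta\le C\Delta^2NE^{-1/2}\,\mathcal E(f).$$

On the other hand, expanding $\int Z(F'+\psi F)^2\,d\theta\ge0$ and integrating by parts,

$$\int ZF'^2\,d\theta\ge\int ZF^2W\,d\theta-\big[Z\psi F^2\big]_{-2\epsilon}^{2\epsilon}.$$

Here $ZF^2$ is within a factor of two of $\pi_\theta(f^2)$. For each $\sigma\in\Omega$, keep only the interval of length $(\beta E)^{-1/2}$ that starts at $\hat\theta$ and points away from zero. On it $W(\theta)\ge W(x)$. By Eq. S7, the integral on the right is at least $cE^{-1/2}\pi(W(x)f^2)$.

At the endpoints $|\theta-\hat\theta|\ge0.9\epsilon$. The boundary term is thus at most $4N^{-8}\pi(f^2)$ in absolute value, which is negligible since $W\ge1$. Combining the bounds proves the lemma. ∎

Let $t_\Omega$ be the exit time from $\Omega$, and let $S_t$ be the integral of $u$ along the trajectory up to time $t$. Lemma 4 says that the generator killed outside $\Omega$, plus $u$, is negative semidefinite. The initial density $e^{-\beta\Gamma_c}$ has norm at most one. The Feynman–Kac formula therefore gives, for every $\varphi\ge0$ on $\Omega$,

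$$\mathbb E\big[e^{S_t}\varphi(\sigma_t);\ t<t_\Omega\big]\le\|\varphi\|. \tag{S13}$$

### D. Escape times

*Part (a).* Choose $E\epsilon^2=50D$. The hypothesis on $D$ ensures $\epsilon\le\rho\epsilon_0^2$. Every even edge set is a union of edge-disjoint cycles, so Eqs. S5 and S8 give $|Z-1|\le e^{1/4}-1<1/2$.

Lemma 4 then applies with

$$\psi=\frac{\theta}{64\epsilon^2Z},\qquad W=\frac1{256\epsilon^2},$$

and gives a constant $u\ge c/(\Delta^2D)$. Take $\varphi=1$ in Eq. S13. By Eq. S10, $P(t_\Omega>t)\le2Ne^{-ut}$. Thus with high probability the chain exits within $C\Delta^2D\ln N$ sweeps, and Eq. S11 gives $\Gamma_c\ge D$ at the exit.

*Expansion of $\Phi$.* From now on $\epsilon$ is a small constant, and $c,C$ may depend on all the fixed parameters.

We use the following result [18]. There is an absolute constant $c_1>0$ such that $\sum_\sigma\prod_{\text{edges}}z_{\sigma_i\sigma_j}\ne0$ for every complex symmetric matrix $z$ whose entries lie within $c_1/\Delta$ of one.

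It follows that $\Phi$ is analytic in a fixed disk around zero, where $\operatorname{Re}\Phi\le CN$ and $\Phi(0)=0$. The Borel–Carathéodory and Cauchy inequalities, with Eq. S8, give

$$\Phi(\theta)=N\big[a_g\theta^g+O(|\theta|^{g+1})\big], \tag{S14}$$

and the corresponding expansions of $\Phi'$ and $\Phi''$, uniformly in $N$. In part (b), $a_g=\mathcal N_g/N$. For β ≠ 1 we set $g=2$, and then $a_2=\beta(\beta-1)E/2N$. In all cases $\Phi\le CN\epsilon^2$ on $[-2\epsilon,2\epsilon]$, with $C$ independent of $\epsilon$. For small $\epsilon$ this gives the bound on $\Phi$ assumed in Sec. B.

*Parts (b) and (c).* Here $c\le a_g\le C$. Let $\theta_*=N^{-1/g}$ and $I=[-A\theta_*,A\theta_*]$, and define

$$W_0=N^2(|\theta|+\theta_*)^{2g-2},\qquad \psi_0=\Phi'+\frac{A'}{\theta_*^2Z}\int_{-\infty}^\theta1_I,$$

with constants $A,A'$ to be chosen. Then

$$\psi_0'+\Phi'\psi_0=\Phi''+\Phi'^2+\frac{A'}{\theta_*^2Z}\,1_I.$$

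For large $A$, Eq. S14 shows that this is at least $cW_0$ outside $I$. On $I$ we have $|\Phi|\le C$ and $|\Phi''|+W_0\le C\theta_*^{-2}$, so the same bound holds there for large $A'$.

The second term of $\psi_0$ vanishes to the left of $I$. Elsewhere it is at most $C/\theta_*$, because $\Phi$ is bounded on $I$ and nonnegative to its right. Hence $\psi_0^2\le CW_0$. A small constant multiple of $\psi_0$ therefore satisfies the hypotheses of Lemma 4 with $W=cW_0$, and we obtain

$$u=cN(|x|+\theta_*)^{2g-2}.$$

Choose $C_1$ so that $\Phi(\hat\theta)\le C_1N|x|^g$, and take $\varphi=e^{-C_1N|x|^g}$. By Eq. S10, $\|\varphi\|^2\le2(E+1)$. Call a time $t<t_\Omega$ *good* if

$$S_t\le C_1N|x_t|^g+3\ln N,$$

and *bad* otherwise. By Eq. S13, a given time is bad with probability $O(N^{-5/2})$. With high probability, the bad times in $[0,N]$ thus have total length at most one.

Put $p=1-2/g$. Before the exit, $\dot S=u\ge cN^{-p}$. So either the chain has exited or $S\ge6\ln N$ by time $CN^p\ln N$. At later good times $|x|^g\ge S/(2C_1N)$, and hence

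$$\dot S\ge cN^{-p}S^{1+p}.$$

In part (b), $p>0$. The positive quantity $S^{-p}\le1$ never increases, and at good times it decreases at rate at least $cN^{-p}$. The chain must therefore exit within a further time $O(N^p)$.

In part (c), $p=0$. At good times $S$ grows exponentially but cannot exceed $CN$. The chain must therefore exit within a further time $O(\ln N)$.

In both cases Eq. S11 gives an extensive gain at the exit.

*Part (d).* Now $a_2\le-c$, so $\Phi\le-cN\theta^2$. By Eq. S10, the part of $\Omega$ where $|x|\ge\epsilon/2$ or $|y|\ge\sqrt\epsilon/4$ has weight at most $e^{-cN}$. The chain must visit this part before leaving $\Omega$, and its law is at most $\pi$ at every step. With high probability it therefore stays in $\Omega$ for $e^{cN/2}$ sweeps. There $\Gamma_c\le E(x^2+2y^2)\le E\epsilon$, which is below $\delta N$ for small $\epsilon$. ∎
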